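# A Primal Network Simplex Algorithm for Assignment and Shortest Path Problems in Õ(n√m) Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized pivot rule for the primal network simplex method, together with a fast implementation. Each arc accumulates its signed violation over time in an account. An eligible arc enters the basis at a rate determined by its account and its current violation, and the leaving arc is chosen to preserve strong feasibility.

Consider a network with $n$ nodes, $m$ arcs, no parallel arcs, and integer data. From any strongly feasible basis, the algorithm solves the assignment problem, and the shortest path problem with arc lengths of either sign, in $\tilde O(n\sqrt m)$ expected time, pricing included. It solves the minimum cost flow problem with capacities at most $U$ in $\tilde O(m\sqrt{nU}+mU)$ expected time. Here $\tilde O$ hides powers of $\log(mCU)$, where $C$ bounds the costs, and operations on real numbers take unit time.

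For polynomially bounded costs, the primal simplex method therefore solves dense assignment problems in nearly linear time. Up to logarithmic factors, this improves on the scaling network simplex algorithm by a factor of $\sqrt m$, and on the Gabow–Tarjan algorithm by a factor of $\sqrt{m/n}$.

**Keywords:** Network simplex method, Randomized pivot rules, Assignment problem, Shortest paths, Minimum cost flows, Expander decomposition.

---

Ahuja and Orlin [1988] showed that one general-purpose primal pivot rule solves the assignment and shortest path problems in $O(nm\log C)$ time, and the minimum cost flow problem in $O(m^2U\log C)$ time. They noted that the first bound falls short of the $O(\sqrt n\,m\log(nC))$ bound of special-purpose scaling algorithms. We show that, up to logarithmic factors, the primal simplex method can match that bound on sparse networks and beat it on denser ones.

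Our networks are connected, have $n$ nodes and $m\ge n$ arcs, and have no loops or parallel arcs. Costs are integers of magnitude at most $C$, where $C\ge1$. Supplies and capacities are integers. The number $U\ge1$ bounds the capacities or, in an uncapacitated problem, the magnitudes of the supplies. We put $L=\lceil\log_2(mCU)\rceil$, and $\tilde O$ hides a fixed power of $L$. Real arithmetic, exponentials, logarithms and uniform random numbers take unit time. Real numbers are used only to select entering arcs; the pivots themselves use exact integer arithmetic.

Several primal simplex algorithms are known for these problems. Akgül [1993] solves the assignment problem in $O(nm+n^2\log n)$ time, and Goldfarb and Jin [1999] solve the shortest path problem in $O(nm)$ time. The rule of Sokkalingam, Sharma and Ahuja [1997] takes $O(F(m+n\log n))$ time, where $F$ bounds the sum of the arc flows. Orlin [1997] gave the first polynomial primal rule for minimum cost flows, and Tarjan [1997] implemented it in $O(nm\log n\log(nC))$ time.

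Pivots can also be steered by an improving direction or an optimal basis that is supplied from outside (Kukharenko and Sanità [2023], Sanità [2026]). Apart from methods guided in this way, we know of no published primal simplex algorithm that improves on $nm$ by a polynomial factor for any of the three problems.

The classical scaling bounds are $O(\sqrt n\,m\log(nC))$ for assignments and shortest paths (Gabow and Tarjan [1989], Goldberg [1995]) and $O(m\min\{m^{1/2},n^{2/3}\}\log(nC))$ for unit capacities (Goldberg et al. [2017]). The table compares our results with these, omitting logarithmic factors.

| Problem | Earlier primal simplex | Classical scaling | This paper (expected) |
|---|---|---|---|
| Assignment, shortest path | $nm$ | $m\sqrt n$ | $n\sqrt m$ |
| The same, $m=\Theta(n^2)$ | $n^3$ | $n^{5/2}$ | $n^2$ |
| Unit capacity minimum cost flow | $nm$ | $m\min\{m^{1/2},n^{2/3}\}$ | $m\sqrt n$ |

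These are results about the simplex method. Other methods now solve minimum cost flow problems in almost linear and nearly linear time (Chen et al. [2022], Wice [2026]), and Haeupler, Jiang and Saranurak [2026] give a combinatorial algorithm that is almost linear on dense graphs. We do not improve on those bounds.

The proof has three steps. A time reversal argument shows that no account becomes large and positive. A perturbation argument then bounds the total motion of the accounts. Finally, we examine each arc at a rate proportional to the motion of its own account, so that a change of potential no longer forces a scan of the incident arcs.

We borrow several ideas.

- Reading one pivot sequence under several perturbations is the device of Ahuja and Orlin [1988].
- Our rule is related to randomized shadow vertex rules (Brunsch, Großwendt and Röglin [2015], Dadush and Hähnle [2016]).
- Event rates equal to the positive part of a derivative come from Monte Carlo sampling (Peters and de With [2012]), as does the warm start argument (Lovász and Simonovits [1993]).
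- Van den Brand et al. [2020] used expanders to sample arcs by potential difference in an interior point method.

## 1. The Minimum Cost Flow Problem

We treat uncapacitated networks first and add capacities in Section 1.7.

### 1.1 Background

The problem is to minimize $\sum_e c_ex_e$ over flows $x\ge0$ whose net outflow at each node $i$ is $b(i)$. Let $F\le n^2U$ be a known upper bound on $\sum_e x_e$ over all basic feasible flows.

A basis $B$ is a spanning tree, rooted at node 1. The *violation* of an arc $e=(i,j)$ is the negative of its reduced cost,

$$v_e=\pi(i)-\pi(j)-c_e,$$

where the potentials $\pi$ are determined by $\pi(1)=0$ and by $v_f=0$ for $f\in B$. An arc is *eligible* if $v_e>0$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

The basis cycle of $e$, oriented along $e$, has cost $-v_e$. Hence $v_e$ is an integer and $|v_e|\le nC$. If the cycle of an entering arc has no backward arc, it is a negative directed cycle and the algorithm stops. Otherwise a backward arc $f$ leaves. Let $D(f)$ be the set of nodes below $f$ in the old tree. Their potentials all change by $v_e$ or all by $-v_e$, and we say that the pivot *moves* them.

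A feasible basis is *strongly feasible* if all its arcs with zero flow point toward the root. Suppose we add a supply $\varepsilon_i\ge0$ at each node $i\ne1$ and subtract the total at the root. The flow on a tree arc $f$ then rises by $\varepsilon(D(f))$ if $f$ points toward the root, and falls by that amount otherwise.

We use the following facts about the choice $\varepsilon_i=1/n$ (Cunningham [1976], Orlin [1985]). The perturbed problem is nondegenerate, and its feasible bases are exactly the strongly feasible bases. Its ratio test selects the unique leaving arc that preserves strong feasibility. We always choose this leaving arc.

**Observation 1.** Suppose a pivot leads from $B'$ to $B=B'+e-f$. Then $v_f(B)=-v_e(B')$, and the pair $(B,f)$ determines $B'$.

The two violations refer to the same cycle with opposite orientations, which gives the first claim. For the second, the perturbed feasible flows supported on $B+f$ form a segment whose endpoints are the flows of $B$ and $B'$. A nondegenerate basic flow determines its basis.

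### 1.2 The Accumulated Violation Rule

The algorithm works in *rounds*. In a round, a clock $t$ runs from $t_0=1/(nC)$ to a time $T$ chosen in Section 1.4. Pivots take no clock time.

Each node has a number $z(i)$, with $z(1)=0$. It is continuous in $t$ and satisfies $dz(i)/dt=\pi(i)$. The *account* of an arc $e=(i,j)$ is

$$\theta_e=z(i)-z(j)-tc_e .$$

Thus $d\theta_e/dt=v_e$, and the account of a basic arc is constant.

At time $t_0$ we draw the accounts of the basic arcs independently and uniformly from $(0,1/n)$. This determines $z$, and hence all other accounts. For fixed $B$ and $t$, the map from $z\in\mathbb R^{n-1}$ to the basic accounts preserves volume, because a basis matrix has determinant $\pm1$.

Put $p=z-t\pi$. For every arc $e=(i,j)$,

$$tv_e=\theta_e-p(i)+p(j). \tag{1}$$

In particular, $p(i)-p(j)$ is a signed sum of the accounts on the tree path between $i$ and $j$. At time $t_0$ this gives $|p(i)|\le1$ and $|\theta_e|\le2$.

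The rule uses three functions of an account:

| | $h(\theta)$ | $w(\theta)$ | $H(\theta)=\int_{-\infty}^{\theta}h$ |
|---|---|---|---|
| $\theta\le0$ | $(1-\theta)^{-2}$ | $(1-\theta)^{-1}$ | $(1-\theta)^{-1}$ |
| $\theta>0$ | $\exp\theta$ | $\exp\theta$ | $\exp\theta$ |

They satisfy

$$h\le w\le H,\qquad w^2\le(1+w)h,\qquad |(\ln w)'|\le w,\qquad \frac1{1+|\theta|}\le w. \tag{2}$$

We write $h_e=h(\theta_e)$ and $w_e=w(\theta_e)$.

**Pivot rule.** *At every moment, each nonbasic arc $e$ enters the basis at rate $h_ev_e^+$.*

That is, given the past, $e$ enters during $[t,t+dt]$ with probability $h_ev_e^+\,dt$. Only eligible arcs enter, so no basis repeats and the number of pivots is finite.

If $e$ enters at time $t$, we call $tv_e$ the *size* of the pivot. Let $V(i)$ be the total size of the pivots that have moved node $i$ so far in the round.

**Observation 2.** The vector $p$ is constant between pivots. A pivot of size $J$ changes $p(i)$ by $\pm J$ at the moved nodes and nowhere else. Hence $|p(i)|\le1+V(i)$.

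### 1.3 Bounding the Accounts

An arc may enter and leave many times, so its account could conceivably keep rising. To rule this out, define

$$\Psi=\sum_eH(\theta_e),\qquad \rho_t(B,z)=\exp(-\Psi)\prod_{f\in B}h(\theta_f),$$

where the accounts are those given by $z$ and $t$. Let $\Lambda=n^n\exp(8m)$. Statements about time $t$ refer to the event that no negative cycle has yet stopped the process.

**Lemma 1.** *For every $t\ge t_0$, the state $(B,z)$ at time $t$ has a density that is at most $\Lambda\rho_t$.*

**Proof.** At time $t_0$ the density equals $n^{n-1}$ on its support. There we have $h_f\ge1$ for $f\in B$ and $\Psi\le mH(2)\le8m$. So the claim holds at $t_0$.

Let $q^k_t$ be the density of the state restricted to runs with at most $k$ pivots by time $t$, and put $q^{-1}_t=0$. We show by induction on $k$ that this density exists and is at most $\Lambda\rho_t$ for all $t$.

Fix $B$, $z$ and $t$, and let $\pi$ and $v$ belong to $B$. Follow the trajectory $z_s=z-(t-s)\pi$ for $t_0\le s\le t$, and evaluate all accounts along it. Put

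$$\alpha_\pm(s)=\sum_{e\notin B}h_ev_e^\pm,\qquad S(s)=\exp\Big(-\int_s^t\alpha_+\Big),\qquad g(s)=\rho_s(B,z_s).$$

Here $S(s)$ is the probability that no arc enters between $s$ and $t$. The basic accounts are constant along the trajectory, so $g'=(\alpha_--\alpha_+)g$. Therefore

$$(gS)'=\alpha_-\,gS. \tag{3}$$

Now split the runs according to their last pivot. Translations preserve volume, so

$$q^k_t(B,z)=q^0_{t_0}(B,z_{t_0})S(t_0)+\int_{t_0}^t\sum_{B'}q^{k-1}_s(B',z_s)\,h_e\,v_e(B')\,S(s)\,ds .$$

The sum is over the bases $B'$ from which one pivot leads to $B=B'+e-f$. For each of them, the definition of $\rho$ gives

$$\rho_s(B',z_s)\,h_e=g(s)\,h_f .$$

By Observation 1, $v_e(B')=v_f^-$, and different bases $B'$ have different arcs $f$. By induction, the integrand is thus at most $\Lambda\alpha_-gS$. Using (3),

$$q^k_t(B,z)\le\Lambda\Big(g(t_0)S(t_0)+\int_{t_0}^t(gS)'\,ds\Big)=\Lambda\rho_t(B,z).$$

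Taking $k$ larger than the number of bases completes the proof. ■

**Lemma 2.** *Let $R=\kappa mL$ for a sufficiently large absolute constant $\kappa$, and let $T\le20m^2UR$. With probability at least $9/10$, $\Psi<R$ throughout the round.*

**Proof.** Fix $t$ and apply Lemma 1. For each basis, drop the factors $\exp(-H(\theta_e)/2)\le1$ of the nonbasic arcs and integrate over the basic accounts. There are at most $2^m$ bases, and $\int h\exp(-H/2)\,d\theta=2$. Hence

$$\mathbb E\exp(\Psi(t)/2)\le\Lambda\,2^m\,2^{n-1}=\exp(O(mL)).$$

So $\Psi(t)\ge R/3$ has probability at most $\exp(O(mL)-R/6)$.

Apply this at the times $t_0,2t_0,3t_0,\dots$, of which at most $nCT$ lie in the round. For large $\kappa$, with probability at least $9/10$ we have $\Psi<R/3$ at all of them. Since $h\le H$ and $|v_e|\le nC=1/t_0$, the value of $\Psi$ grows by a factor of less than 3 before the next such time. ■

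We call a time $t$ *safe* if $\Psi\le R$ on $[t_0,t]$. At a safe time every account is at most $\ln R$.

### 1.4 Perturbation Technique

Let $x$ be the current basic flow. For a node $i\ne1$, let $x^i$ be the flow of the same basis when the supply at $i$ alone is perturbed by $1/2$. Strong feasibility gives $x^i\ge0$. We use these flows only in the analysis.

**Lemma 3.** *At every time in a round, $V(i)\le2\sum_f\theta_fx^i_f$ for each $i\ne1$. Moreover, $\sum_f\theta_fx_f$ is at least the total size of the nondegenerate pivots so far, and in particular is nonnegative.*

**Proof.** Both sums are nonnegative at time $t_0$. They are constant between pivots, since only basic arcs carry flow.

Consider a pivot of size $J=tv_e$ with leaving arc $f$. The terms in $z$ cancel around the basis cycle, so the signed sum of the accounts on this cycle is $J$. The pivot sends $x_f$ units around the cycle in the flow $x$, and $x_f^i$ units in the flow $x^i$. The two sums therefore increase by $Jx_f\ge0$ and $Jx_f^i\ge0$.

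If the pivot is nondegenerate, then $x_f\ge1$. If it moves $i$, then $i\in D(f)$, so $x^i_f=x_f\pm1/2$. This number is nonnegative and $x_f$ is an integer, so $x_f^i\ge1/2$. ■

From now on, $Z$ denotes a known number with $1\le Z\le3m^2UR$ such that, at all safe times,

$$\theta_e\le Z\ \text{ for every arc } e,\qquad V(i)\le Z\ \text{ for every node } i. \tag{4}$$

Since $\sum_fx_f^i\le F+n/2$, Lemma 3 allows the choice

$$Z=(2F+n)\ln R. \tag{5}$$

We set $T=6Z$ and $K=\sqrt{nZ/m}$.

**Observation 3.** If the round reaches time $T$ and this time is safe, then the basis is optimal. Up to any safe time, the sizes of all pivots sum to at most $(n+5)Z$, even if we count a final entering arc that closes a negative cycle.

Indeed, (1), (4) and Observation 2 give $tv_e\le3Z+2\le5Z$ at safe times. At time $T$ this forces the integer $v_e$ to be nonpositive. It also bounds the size of a final entering arc. Every other pivot moves some node, and so is counted in $\sum_iV(i)\le nZ$.

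The next lemma bounds the total motion of the accounts, measured with the weights $w_e$.

**Lemma 4.** *Let $\sigma\le T$ be a stopping time of the round that is always safe. Then*

$$\mathbb E\int_{t_0}^\sigma\sum_ew_e|v_e|\,dt=\tilde O\big(m+\sqrt{nmZ}\big).$$

**Proof.** By the second inequality in (2) and the arithmetic–geometric mean inequality,

$$w_ev_e^+\le\frac Kt(1+w_e)+\frac1K\,(tv_e)\,h_ev_e^+ .$$

Sum over $e$ and integrate. We have $\sum_ew_e\le\Psi\le R$ and $\ln(T/t_0)=O(L)$, so the first term contributes $\tilde O(mK)$.

In the second term, $h_ev_e^+$ is the rate at which $e$ enters and $tv_e$ is the size of the resulting pivot. Its expected integral is therefore the expected total size of the pivots, divided by $K$. By Observation 3 this is $O(nZ/K)$. Both contributions are $\tilde O(\sqrt{nmZ})$.

It remains to treat falling accounts. We have $|v_e|=2v_e^+-v_e$, and

$$-\int_{t_0}^\sigma w_ev_e\,dt=\int_{\theta_e(\sigma)}^{\theta_e(t_0)}w(\theta)\,d\theta\le\int_{-2-nCT}^{2}w(\theta)\,d\theta=O(L).$$

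Summing over the arcs proves the lemma. ■

### 1.5 Pricing by Sampling

We use two known tools.

**Dynamic trees.** Given the entering arc, the ratio test, the flow update and the change of tree take $O(\log n)$ amortized time (Sleator and Tarjan [1983], Goldberg, Grigoriadis and Tarjan [1991]). Within the same bound we can maintain numbers on the nodes under the following operations: read or change one number, add a constant on a subtree, and find the smallest or largest number (Tarjan [1997]).

We store $\pi$ and $p$ in this way. Then $v_e$, and by (1) also $\theta_e$, is available in $O(\log n)$ time. We also keep an explicit copy $\tilde p$ of $p$. Whenever $|p(i)-\tilde p(i)|>K$, we *refresh* node $i$ by setting $\tilde p(i)=p(i)$. Storing $p-\tilde p$ in the dynamic tree lets us find each such node in $O(\log n)$ time. By Observation 2 and (4), there are at most $nZ/K=\sqrt{nmZ}$ refreshes up to any safe time.

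**Dynamic expander decomposition.** An undirected graph is a *$\phi$-expander* if, for every node set $S$ with at most half of the total degree, at least $\phi\sum_{i\in S}\deg(i)$ edges leave $S$.

Suppose that a simple graph, initially without edges, undergoes $O(M)$ adaptively chosen edge insertions and deletions, where $M\ge n$. With probability at least $1-1/M$, one can maintain an explicit partition of its edges into $\phi$-expanders, called *pieces*, in total time $M\log^{O(1)}M$. Here $\phi=1/\log^{O(1)}M$, and each node lies in $\log^{O(1)}M$ pieces (Bernstein et al. [2022], building on Saranurak and Wang [2019]). The last property holds because the structure has logarithmically many levels, each consisting of logarithmically many families of node-disjoint pieces.

**Observation 4.** Let $\mu$ be a degree-weighted median of $\tilde p$ on a piece $X$. Then

$$\sum_{\{i,j\}\in X}\big(|\tilde p(i)-\mu|+|\tilde p(j)-\mu|\big)\le\frac1\phi\sum_{\{i,j\}\in X}|\tilde p(i)-\tilde p(j)| .$$

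To see this, apply the definition of an expander to $\{i:\tilde p(i)>y\}$ for $y>\mu$ and to $\{i:\tilde p(i)<y\}$ for $y<\mu$, and integrate over $y$.

**Records.** For a nonbasic arc $e=(i,j)$, put $o_e=1+|\theta_e|$. By (1),

$$\big|\,t|v_e|-|p(i)-p(j)|\,\big|\le o_e. \tag{6}$$

If $\theta_e\le0$, then $w_eo_e=1$. Hence at safe times

$$\sum_{e\notin B}w_eo_e\le m+R(1+\ln R)=\tilde O(m). \tag{7}$$

To *record* $e$ is to store $\hat o_e=o_e$ and the smallest power of two $\hat w_e\ge w_e$. We record every nonbasic arc at the start of a round. Later we record an arc when it leaves the basis, or when it is examined and does not enter.

Up to any safe time, $\hat w_e$ takes only $O(L)$ values. We group the nonbasic arcs by this value and by whether $i<j$. Each group is a simple undirected graph, and we maintain an expander decomposition of it. Let $\mu_e$ be the median of $\tilde p$ on the piece containing $e$.

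**Examinations.** Let $\lambda$ be a sufficiently large constant times $L$. We examine each nonbasic arc $e=(i,j)$ at rate

$$r_e=\frac{4\lambda}{t}\,\hat w_e\Big(\hat o_e+K+|\tilde p(i)-\mu_e|+|\tilde p(j)-\mu_e|\Big). \tag{8}$$

The step limit in the following description is fixed in Section 1.6.

```
algorithm ACCUMULATED VIOLATION SIMPLEX;
begin
  let B be a strongly feasible basis;
  while a scan of all arcs finds an eligible arc do
  begin {one round}
    t := t0;
    draw the initial accounts and build the data structures;
    repeat
      advance t to the next examination under the rates (8);
      if t < T then
      begin
        let e be the arc examined;
        with probability min{1, h_e v_e^+ / r_e} let e enter
          (stop if it closes a negative directed cycle);
        update the records, refresh nodes, update the pieces;
      end;
    until t >= T or the step limit of the round is reached;
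  end;
end;
```

The examinations are easy to generate. For each piece we keep its nodes in a balanced search tree ordered by $\tilde p$, with partial sums of $\deg(i)$ and $\deg(i)\tilde p(i)$. In logarithmic time this tree gives the median $\mu$ and the sum $\sum_i\deg(i)|\tilde p(i)-\mu|$. It also gives a random node with probability proportional to its term in that sum. Choosing a uniformly random edge of the piece at that node produces the last two terms of (8).

A second tree holds the numbers $\hat w_e(\hat o_e+K)$, and a third holds the weighted totals of the pieces. Between examinations $tr_e$ is constant, so the increase in $\ln t$ until the next examination is an exponential random variable.

**Observation 5.** Suppose that $M\ge m+\sqrt{nmZ}$ and $\log M=O(L)$. As long as the clock time is safe and the decompositions succeed, the initialization and the first $M$ examinations take $\tilde O(M)$ time.

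Each examination causes at most one pivot and $O(1)$ edge insertions and deletions. Each of the at most $\sqrt{nmZ}$ refreshes affects $\tilde O(1)$ pieces. Each change reported by a decomposition costs $O(L)$ time in the search trees.

### 1.6 Complexity Analysis

Call a record made at time $s$ *fresh* at time $t$ if $\int_s^tw_e|v_e|<1/2$.

**Lemma 5.** *While all records are fresh and all decompositions are correct, $r_e\ge\lambda w_e|v_e|$ for every nonbasic arc $e$, and*

$$\sum_{e\notin B}r_e=O\Big(\frac\lambda\phi\Big)\sum_{e\notin B}w_e\Big(\frac{o_e+K}{t}+|v_e|\Big).$$

**Proof.** By the last two inequalities in (2), neither $\ln w_e$ nor $\ln o_e$ has changed by more than $1/2$ since $e$ was recorded. Hence

$$w_e/2\le\hat w_e\le4w_e,\qquad o_e/2\le\hat o_e\le2o_e .$$

By (6),

$$t|v_e|\le2\hat o_e+2K+|\tilde p(i)-\mu_e|+|\tilde p(j)-\mu_e| ,$$

and the lower bound on $r_e$ follows.

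For the upper bound, apply Observation 4 to each piece, on which $\hat w_e$ is constant. Then use $|\tilde p(i)-\tilde p(j)|\le2K+o_e+t|v_e|$, which also follows from (6). ■

**Lemma 6.** *With a suitable step limit, the algorithm finds an optimal basis or a negative cycle in $\tilde O(m+\sqrt{nmZ})$ expected time.*

**Proof.** Consider one round, starting from any strongly feasible basis. The number $M$ is chosen below. Let $\sigma$ be the first time at which the clock reaches $T$, a negative cycle is found, or one of the following failures occurs:

1. $\Psi$ reaches $R$.
2. The $M$-th examination takes place.
3. A record ceases to be fresh.
4. An expander decomposition fails.

Since $\Psi$ is continuous, $\sigma$ is safe.

Before $\sigma$, Lemma 5 gives $r_e\ge h_ev_e^+$. So, given the entire past, $e$ enters at exactly the rate $h_ev_e^+$. This is the thinning construction of Ogata [1981]. If we continued after $\sigma$ by applying the pivot rule exactly, we would obtain the process of Section 1.2. By Lemma 2, the first failure therefore has probability at most $1/10$.

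The expected number of examinations up to $\sigma$ is $\mathbb E\int_{t_0}^\sigma\sum_er_e\,dt$. By Lemma 5, (7), the bound $\sum_ew_e\le R$ and Lemma 4, this is

$$\tilde O\big(m+mK+\sqrt{nmZ}\big)=\tilde O\big(m+\sqrt{nmZ}\big).$$

Take $M$ to be $m+\sqrt{nmZ}$ times a sufficiently large fixed polynomial in $L$. Then $\log M=O(L)$, as the choice of $\phi$ requires. By Markov's inequality, the second failure has probability at most $1/10$.

If a record ceases to be fresh, then by Lemma 5 the examination rate of its arc has integrated to at least $\lambda/2$ with no examination. Given the past at the time of recording, this has probability at most $\exp(-\lambda/2)$. At most $m+M$ records are made. Hence the third failure has probability at most $1/10$ when the constant in $\lambda$ is large. The fourth has probability $O(L/M)\le1/10$.

We set the step limit to the bound $\tilde O(M)$ of Observation 5, so that the round is not cut off before $\sigma$. With probability at least $3/5$ no failure occurs. In that case the round finds a negative cycle or, by Observation 3, ends with an optimal basis.

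Even after a failure, only eligible arcs enter and the basis stays strongly feasible. The same argument thus applies to the next round, and the expected number of rounds is at most $5/3$. ■

We substitute (5) in Lemma 6 and use $m\le n^2$.

**Theorem 1.** *Consider an uncapacitated minimum cost flow problem with integer data and no parallel arcs, in which a known number $F$ bounds the sum of the arc flows of every basic feasible solution. From any strongly feasible basis, the algorithm finds an optimal basis or a negative cycle in $\tilde O\big(\sqrt{nm(F+n)}\big)$ expected time.* ■

### 1.7 Arc Capacities

Now let each arc $e=(i,j)$ have a capacity $1\le u_e\le U$. We introduce slack variables in the standard way. The arc is replaced by a new node $\nu$ with supply $u_e$ and two *partner* arcs: $(\nu,j)$ with cost $c_e$, and $(\nu,i)$ with cost 0. They carry $x_e$ and $u_e-x_e$, and $b(i)$ is reduced by $u_e$.

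At least one partner is always basic. Both are basic exactly when $e$ is basic in the original problem. Feasible bases, strong feasibility and pivots in the two networks correspond one to one. Throughout this section, $n$ and $m$ refer to the original network. The new network has $n+m\le2m$ nodes and $2m$ arcs.

Theorem 1 would now give $\tilde O(m\sqrt{mU})$. To do better, we avoid refreshing the new nodes. This takes three changes.

**The rate function.** For $\theta>0$ we use $h=w=1$, so that $H(\theta)=1+\theta$. For $\theta\le0$ nothing changes. The inequalities (2) and the proofs of Lemmas 1, 2 and 3 remain valid for the new network. At safe times we now have $\sum_f\theta_f^+\le R$.

**The sizes of the pivots.** Every flow $x_f^i$ is at most $U+1/2$. By Lemma 3, (4) holds with $Z=(2U+1)R$. Lemma 3 also shows that the nondegenerate pivots have total size at most $UR$.

The new nodes are pairwise nonadjacent. So a pivot that moves no original node moves a single new node, which is a leaf. Its tree arc carries $u_e\ge1$ units, and the pivot is nondegenerate. The total size of all pivots is therefore at most $nZ+UR\le(n+1)Z$. Thus Observation 3 and Lemma 4 hold with the original value of $n$ and with $K=\sqrt{nZ/m}$.

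**The records.** We keep $\tilde p$ only at the original nodes, so there are at most $nZ/K$ refreshes. Let $f$ be a nonbasic arc with partner $\bar f$, both arising from $(i,j)$. In the decompositions and in (8), we represent $f$ by the edge $\{i,j\}$. We put

$$o_f=1+|\theta_f|+|\theta_{\bar f}| .$$

Subtracting the equations (1) for $f$ and $\bar f$ eliminates $p(\nu)$. Since $v_{\bar f}=0$, this gives (6). The account $\theta_{\bar f}$ is constant while $f$ is nonbasic, so the proof of Lemma 5 is unchanged.

It remains to replace (7). Each such $\bar f$ carries at least one unit of flow. Since $\sum_e\theta_ex_e\ge0$ by Lemma 3, at safe times we have

$$\sum_{f\notin B}\theta_{\bar f}^-\le\sum_e\theta_e^-x_e\le\sum_e\theta_e^+x_e\le UR ,$$

where $e$ ranges over the arcs of the new network. Together with $w\le1$ and $\sum_e\theta_e^+\le R$, this gives

$$\sum_{f\notin B}w_fo_f\le2m+2R+UR=\tilde O(mU).$$

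The proof of Lemma 6 now applies with $mU+\sqrt{nmZ}$ in place of $m+\sqrt{nmZ}$. As $Z=\tilde O(mU)$, we obtain the following theorem.

**Theorem 2.** *Consider a minimum cost flow problem with integer data, no parallel arcs and capacities at most $U$. From any strongly feasible basis, the algorithm with these three changes finds an optimal basis in $\tilde O\big(m\sqrt{nU}+mU\big)$ expected time.* ■

## 2. The Assignment Problem

In the assignment problem, $n/2$ nodes have supply 1 and the other $n/2$ have demand 1. Every arc goes from a supply node to a demand node. The arc flows of a feasible solution sum to $n/2$, so Theorem 1 applies with $F=n/2$.

If no starting basis is given, we add a new root. We join each supply node to it, and it to each demand node, by artificial arcs of cost $nC$. These arcs form a strongly feasible basis. In the enlarged network $F\le n$, and an optimal solution uses an artificial arc only if no assignment exists.

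**Theorem 3.** *The algorithm solves the assignment problem with integer costs and no parallel arcs in $\tilde O(n\sqrt m)$ expected time, from any strongly feasible basis or from the artificial basis. On a complete bipartite network this is $\tilde O(n^2)$.* ■

By the same argument, a transportation problem with integer data and total supply $S$ is solved in $\tilde O\big(\sqrt{nm(S+n)}\big)$ expected time.

## 3. The Shortest Path Problem

Suppose that every node can be reached from node 1. Give node 1 a supply of $n-1$ and every other node a demand of 1. The feasible bases are the spanning out-trees rooted at node 1, and all of them are strongly feasible. Here $F$ can be of order $n^2$, so we bound $V(i)$ directly.

Suppose that $e=(k,l)$ enters at time $t$. If $l$ is an ancestor of $k$, we have found a negative cycle. Otherwise $e$ replaces the tree arc into $l$. The pivot moves exactly $l$ and its descendants, and shortens their tree paths by $v_e$.

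Let $P(i)$ be the tree path to node $i$, with length $c(P(i))$. Its accounts sum to

$$\sum_{f\in P(i)}\theta_f=-z(i)-t\,c(P(i)).$$

This sum is nonnegative at time $t_0$ and constant between pivots. It increases by $tv_e$ at each pivot that moves $i$, and other pivots leave it unchanged. At safe times it is at most $n\ln R$. Hence (4) holds with $Z=n\ln R$, and Lemma 6 applies.

**Theorem 4.** *Consider a network with integer arc lengths of either sign and no parallel arcs. From any spanning out-tree, the algorithm finds a shortest path tree or a negative cycle in $\tilde O(n\sqrt m)$ expected time.* ■

## 4. Conclusions

The bound of Ahuja and Orlin charges a scan of the incident arcs to every change of a node potential. We have shown that the primal simplex method can avoid this charge. Our rule gives an eligible arc a small chance of entering even when its account is far below zero. As a result, the progress of the pivots pays for the motion of all the accounts, and that motion in turn pays for the pricing.

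The results have limits. The algorithm is randomized, and we have analyzed it with exact real arithmetic rather than finite precision. It needs more elaborate data structures than usual network simplex codes, and we have not optimized the hidden powers of $L$, so we make no claim about practical speed. Theorem 2 is pseudo-polynomial and gives no improvement on the bound of Orlin and Tarjan once $U\ge n$.

Two questions remain. Can an unguided primal rule run in $\tilde O(m\sqrt n)$ time for arbitrary capacities? Can such a rule beat $n^{3/2}$ time on sparse assignment problems?
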